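# An Actor-Critic Algorithm With Deflated Newton Actor and Higher-Order Critic

Claude

*Autonomous unpublished manuscript*

***Abstract*—The second-order actor-critic method of Wang and Paschalidis comes with the guarantee that the policy gradient is small infinitely often. We replace this guarantee by the optimal almost sure rate of convergence to the best policy of the class. Our critic estimates derivatives of arbitrary order from one sample path. Our actor applies Newton's method to equations, built from these derivatives, that have a nonsingular root at an optimum even when the Hessian is singular. For every finite Markov decision process with a uniformly recurrent state, and every Boltzmann policy class, the policies converge to a single policy, the optimality gap after $k$ transitions is $O(\ln\ln k/k)$, and the cumulative gap is $O(\ln k)$. The features are arbitrary, and the optimum may be degenerate, non-unique, or at infinity. The same holds for policies given by neural networks. We prove that neither rate can be improved, and that infinite differentiability of the policies is not enough to obtain them.**

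***Index Terms*—Actor-critic algorithms, deflation, law of the iterated logarithm, Markov decision processes, Newton's method.**

## I. Introduction

A Markov Decision Process (MDP) that is large, or whose transition law is unknown, is often handled by fixing a parametric class of *Randomized Stationary Policies* (RSPs) and tuning the parameter along a sample path. *Actor-critic algorithms* [2] split this task between a critic, which estimates derivatives of the average reward $\bar\alpha(\theta)$, and an actor, which moves the parameter $\theta$.

Wang and Paschalidis [1] gave the actor a Hessian estimate in order to cope with ill-conditioning. Their main result [1, Thm. VI.10] states that for each $\epsilon>0$, a trace parameter close enough to one gives $\liminf_k\|\nabla\bar\alpha(\theta_k)\|<\epsilon$ with probability one (w.p.1). It provides no rate, no limit policy, and no comparison with $\alpha^*=\sup_\theta\bar\alpha(\theta)$.

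Stationarity is by now well understood. The regenerative method of [3] drives the gradient to zero, and [4] bounds the averaged squared gradient of an actor-critic method by $\tilde O(k^{-1/2})$. In [5], a second-order stationary point is found with $\tilde O(\epsilon^{-3})$ trajectories, and [6] shows that the exponent 3 is optimal for first-order stationarity in an oracle model.

Guarantees on the reward itself require more. Those of [7], [8] contain an approximation error of the policy class; apart from this error, [8] obtains regret $\tilde O(\sqrt k)$. Under a gradient domination inequality with exponent $\beta\in[1/2,1]$, [9] proves almost sure last-iterate rates arbitrarily close to $k^{-1/(4\beta-1)}$, and [10] identifies the worst-case rate $k^{-1/(2\beta)}$. Rates of order $1/k$, or logarithmic regret, are known at a nondegenerate optimum [11], for tabular softmax bandits [12], and for model-based methods that may use all policies [13]. The first case needs curvature, and the other two need a gap between actions. A restricted policy class need offer neither.

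We show that neither is necessary. For every Boltzmann class, which is the type used in both case studies of [1], and for many other classes, our algorithm satisfies

$$\alpha^*-\bar\alpha(\theta_k)=O\Big(\frac{\ln\ln k}{k}\Big)\qquad\text{w.p.1}$$

and has logarithmic cumulative gap (Theorem VI.5). The only condition on the finite MDP is a recurrence condition implied by that of [1]. To our knowledge, no earlier result gives these rates for arbitrary features. Theorem VII.1 shows that both are optimal.

Several ingredients are borrowed. The critic uses regenerative likelihood ratios [3], [14]. Making a singular root regular by adjoining Jacobian determinants is called *deflation* in numerical algebraic geometry [15], [16], and our proof that it succeeds adapts a maximal-rank argument of Wilkie [17]. The right equations are found by trying hypotheses until one is never refuted, an idea of Gold [18] and Cover [19]. What we add is the use of deflation to remove the statistical cost of degeneracy, and a stepsize test under which every hypothesis that survives has the fast rate.

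The result is asymptotic. Its constants and its transient depend on the MDP and on the sample path, and we make no claim of computational efficiency. It therefore does not replace the finite-time bounds above. Some non-uniformity is unavoidable, since two actions whose mean rewards differ by $k^{-1/2}$ cannot be reliably told apart by time $k$.

Section II sets up the problem. Section III treats derivative estimation and Section IV treats deflation. The algorithm is given in Section V and analyzed in Section VI. Section VII proves lower bounds on two examples.

*Notation:* Prime denotes transpose and $\|\cdot\|$ is the Euclidean norm. For policies we instead put $\|\mu-\nu\|=\max_x\sum_u|\mu(u|x)-\nu(u|x)|$. For a multi-index $\kappa$, $\partial^\kappa$ is the corresponding partial derivative and $|\kappa|$ is its order. The constants $c,C>0$ may change from line to line.

## II. Markov Decision Processes

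The state space $\mathbb X$ and the action space $\mathbb U$ are finite. The transition probabilities $p(y|x,u)$ and the rewards $g(x,u)\in[0,1]$ are unknown. The RSPs $\mu_\theta(u|x)$ are known and continuous in $\theta\in\mathbb R^n$. Let $\mathcal M$ be the closure of $\{\mu_\theta\}$, which is a compact set of policies. Fix a state $x^*$, known to the algorithm, and let $T=\min\{k\ge1:x_k=x^*\}$.

*Assumption A:* There is a constant $B$, not necessarily known, such that $E[T]\le B$ under every $\mu_\theta$ and from every initial state.

The drift condition of [1, Assumption B] gives $T$ uniformly geometric tails, so it implies Assumption A. A *cycle* is a path from $x^*$ up to the next visit to $x^*$. Its length is $T$ and its reward is $R=\sum_{t<T}g(x_t,u_t)$.

*Lemma II.1:* Under Assumption A, $E[T]\le B$ and $T$ has geometric tails, uniformly over $\nu\in\mathcal M$. The average reward

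$$\bar\alpha(\nu)=E_\nu[R]/E_\nu[T] \tag{1}$$

extends to a real-analytic function on a neighborhood of $\mathcal M$. In particular, it is Lipschitz on $\mathcal M$, and its maximum over $\mathcal M$ is $\alpha^*$.

*Proof:* Put $K_\nu(x,y)=\sum_u\nu(u|x)p(y|x,u)1\{y\ne x^*\}$. The vector of mean hitting times is $\sum_{t\ge0}K_\nu^t\mathbf 1$. Its partial sums are at most $B$ when $\nu=\mu_\theta$, and hence on all of $\mathcal M$ by continuity. Thus $P(T>2B)\le1/2$ from every state, which gives geometric tails.

It also follows that $I-K_\nu$ is invertible on $\mathcal M$. Let $g_\nu(x)=\sum_u\nu(u|x)g(x,u)$. Then $E_\nu[R]$ and $E_\nu[T]\ge1$ are the $x^*$-entries of $(I-K_\nu)^{-1}g_\nu$ and $(I-K_\nu)^{-1}\mathbf 1$. Both are rational in $\nu$ with no pole on $\mathcal M$. Equation (1) is the renewal-reward formula. ∎

We write $\bar\alpha(\theta)$ for $\bar\alpha(\mu_\theta)$, and call $\nu\in\mathcal M$ *optimal* if $\bar\alpha(\nu)=\alpha^*$. An optimal policy may be reached only as $\|\theta\|\to\infty$, so we need coordinates for limit policies too.

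*Definition 1:* A *chart* is a map $w\mapsto\nu_w$ from some $\mathbb R^m$, $m\ge0$, into $\mathcal M$, such that each function $w\mapsto\nu_w(u|x)$ is real-analytic and is either everywhere zero or everywhere positive.

*Assumption B:* The algorithm is given a countable family of charts, at least one of which contains an optimal policy.

For the usual policy classes this places no restriction on the MDP.

*Proposition II.2:* Let Assumption A hold. In each of the following cases, Assumption B holds for a finite family of charts that depends only on the policy class.

1. The class is Boltzmann: $\mu_\theta(u|x)\propto\exp(\phi(x,u)'\theta)$ over the actions enabled at $x$, with arbitrary features $\phi$.
2. The map $\theta\mapsto\mu_\theta$ is definable in $\mathbb R_{\mathrm{an,exp}}$, the real field with the exponential and the restricted analytic functions.
3. The map $\theta\mapsto\mu_\theta$ is itself a chart, and $\bar\alpha(\theta)$ attains its supremum.

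Case 2 covers every finite formula built from arithmetic operations, $\exp$, $\ln$ and $\max$. Softmax networks with sigmoid, tanh or ReLU units are examples. It includes case 1, but there the charts are explicit.

*Proof:* Case 3 is immediate. In the other cases we cover all of $\mathcal M$.

Case 1 is the classical description of the closure of an exponential family [20]. For $v\in\mathbb R^n$, the limit $\nu^v_w=\lim_{t\to\infty}\mu_{w+tv}$ is the Boltzmann policy restricted to the sets $\mathbb U_v(x)=\arg\max_u\phi(x,u)'v$. This gives finitely many distinct charts.

Suppose $\mu_{\theta_i}\to\nu$, and let $S(x)$ be the support of $\nu(\cdot|x)$. Let $V$ be the span of the differences $\phi(x,u)-\phi(x,\tilde u)$ with $x\in\mathbb X$ and $u,\tilde u\in S(x)$. Write $\theta_i=w_i+v_i$ with $w_i\in V$ and $v_i\perp V$. The log-ratios of probabilities within each $S(x)$ converge, so $w_i$ converges to some $w$. For $u\in S(x)$ and an enabled $\tilde u\notin S(x)$, the log-ratio tends to $+\infty$, and hence so does $(\phi(x,u)-\phi(x,\tilde u))'v_i$. For large $i$ we therefore have $\mathbb U_{v_i}=S$ and $\nu=\nu_w^{v_i}$.

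In case 2, the policies in $\mathcal M$ with a prescribed support form a definable set. By analytic cell decomposition [21], every set definable in $\mathbb R_{\mathrm{an,exp}}$ is a finite union of cells, each the image of some $\mathbb R^m$ under a real-analytic diffeomorphism. These maps are the required charts. ∎

## III. Estimation of Policy Derivatives

Fix a chart. Write $E_w$ for expectation over a cycle under $\nu_w$, and put

$$a(w)=E_w[R],\qquad \tau(w)=E_w[T],\qquad f(w)=a(w)/\tau(w).$$

By Lemma II.1, $f(w)=\bar\alpha(\nu_w)$ is real-analytic on $\mathbb R^m$ and $f\le\alpha^*$. For a given cycle, define

$$\Lambda(w)=\prod_{t<T}\nu_w(u_t|x_t),\qquad \psi^\kappa_w=\frac{\partial^\kappa\Lambda(w)}{\Lambda(w)}. \tag{2}$$

If $\Lambda\equiv0$, we set $\psi^0_w=1$ and $\psi_w^\kappa=0$ for $\kappa\neq0$. For $|\kappa|=1$, (2) is the usual sum of scores. Higher orders can be accumulated along the cycle by Leibniz's rule.

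*Lemma III.1:* For every $\kappa$,

$$\partial^\kappa a(w)=E_w[R\psi_w^\kappa],\qquad \partial^\kappa\tau(w)=E_w[T\psi^\kappa_w]. \tag{3}$$

Each moment of $R\psi_w^\kappa$ and of $T\psi_w^\kappa$ is bounded for $w$ in a compact set.

*Proof:* On a compact set, the nonzero probabilities $\nu_w(u|x)$ are bounded below and their derivatives of each order are bounded. Leibniz's rule gives $|\psi_w^\kappa|\le CT^{|\kappa|}$, so the moment bounds follow from Lemma II.1.

Next, $a(w)$ is the sum over all cycles of $R\Lambda(w)\prod_tp(x_{t+1}|x_t,u_t)$. After differentiation, the cycles longer than $t$ contribute at most $CE_w[T^{|\kappa|+1};T>t]$ in absolute value. This tends to zero uniformly on compact sets, so termwise differentiation is valid. The same argument applies to $\tau$. ∎

For an order $d$, we collect these derivatives in the vector

$$Y(w)=\big(\partial^\kappa a(w),\partial^\kappa\tau(w)\big)_{|\kappa|\le d}.$$

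## IV. Deflation of the Optimality Conditions

Consider $f(w)=\alpha^*-w^4$ near zero. An error $\varepsilon$ in the first derivative moves its root by order $\varepsilon^{1/3}$, which costs order $\varepsilon^{4/3}$ in reward. The third derivative has a simple root at the same point, and the same error moves that root only by order $\varepsilon$. We now show that a suitable replacement for the gradient always exists.

For functions on $\mathbb R^m$, write $[h_1,\dots,h_m]=\det(\nabla h_1,\dots,\nabla h_m)$.

*Definition 2:* $\mathcal H_m$ is the smallest set of formal expressions that contains the symbol $f$, contains $w_i-q$ for all $i\le m$ and rational $q$, and is closed under the bracket $[\,\cdot,\dots,\cdot\,]$.

The set $\mathcal H_m$ is countable and does not depend on the MDP. Each of its elements is a polynomial in $w$ and in finitely many derivatives of $f$.

*Theorem IV.1 (Deflation):* Let $f:\mathbb R^m\to\mathbb R$, $m\ge1$, be real-analytic and attain its maximum. There exist a maximizer $w^\circ$ and $h_1,\dots,h_m\in\mathcal H_m$ that vanish at $w^\circ$ and have linearly independent gradients there.

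*Proof:* Consider all choices of a maximizer $w^\circ$ and of $h_1,\dots,h_r\in\mathcal H_m$ that vanish at $w^\circ$ with independent gradients. The value $r=0$ is allowed. Take a choice with $r$ maximal, and suppose that $r<m$.

Put $y_i=h_i$ for $i\le r$. Choose $y_{r+1},\dots,y_m$ among the coordinate functions so that $\Delta=[y_1,\dots,y_m]$ is nonzero at $w^\circ$. Then $y$ is an analytic coordinate system near $w^\circ$. For $l>r$ and $h\in\mathcal H_m$, let $D_lh\in\mathcal H_m$ be the bracket obtained from $\Delta$ by putting $h$ in place of $y_l$. By the chain rule,

$$D_lh=\Delta\,\frac{\partial h}{\partial y_l}\qquad\text{near }w^\circ. \tag{4}$$

If $h(w^\circ)=0$, then $D_lh(w^\circ)=0$. Otherwise $\nabla h(w^\circ)$ would be independent of $\nabla h_1(w^\circ),\dots,\nabla h_r(w^\circ)$, contradicting maximality. Also $D_lf(w^\circ)=0$, because $\nabla f(w^\circ)=0$. By induction,

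$$D_{l_1}\cdots D_{l_s}f(w^\circ)=0\qquad\text{for all }s\ge1\text{ and }l_1,\dots,l_s>r.$$

By (4), the function $D_{l_1}\cdots D_{l_s}f$ equals $\Delta^s\,\partial^sf/\partial y_{l_1}\cdots\partial y_{l_s}$ plus a linear combination, with analytic coefficients, of derivatives of $f$ in $y_{r+1},\dots,y_m$ of orders $1$ to $s-1$. A second induction shows that every derivative of $f$ of positive order in these variables vanishes at $w^\circ$.

By analyticity, $f$ is constant near $w^\circ$ on the manifold $\{y_1=\dots=y_r=0\}$. Choose a nearby point of this manifold at which $y_m$ has a rational value $q$. This point is a maximizer, and $h_1,\dots,h_r,y_m-q$ vanish there with independent gradients. This contradicts the maximality of $r$. ∎

## V. A Higher-Order Actor-Critic Algorithm

The algorithm waits for the first visit to $x^*$ and then performs a sequence of *runs* along a single sample path. Each run uses a *configuration*, which consists of:

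- a chart from the given family, of dimension $m$;
- a system $h=(h_1,\dots,h_m)$ of elements of $\mathcal H_m$;
- integers $j_0\ge3$ and $\Gamma\ge1$, and a starting point $w_{j_0}\in\mathbb Q^m$.

There are countably many configurations. A run goes through stages $j=j_0,j_0+1,\dots$ until it is *dismissed*, and the next run then begins.

Configurations may be selected from past data in any way, subject to one rule: if dismissals never stop, every configuration is eventually tried. For instance, every second run can follow a fixed enumeration, while the others use warm starts.

### A. Critic Step

Let $J$ be the Jacobian matrix of $h$. Fix $d$ so large that $h$ and $J$ involve only derivatives of $f$ of order at most $d$. Since $f=a/\tau$, their entries are known polynomials in $w$, $Y(w)$ and $1/\tau(w)$.

At stage $j$, choose a parameter $\theta^{(j)}$ with

$$\|\mu_{\theta^{(j)}}-\nu_{w_j}\|<4^{-j}. \tag{5}$$

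For a Boltzmann chart, take $w_j+tv$ with $t$ large. In general, take the first point of an enumeration of $\mathbb Q^n$ that satisfies (5).

The critic follows $\mu_{\theta^{(j)}}$ for $2^j$ cycles. It forms the average $\hat Y_j$ of the vectors $(R\psi_{w_j}^\kappa,T\psi^\kappa_{w_j})_{|\kappa|\le d}$. Substituting $\hat Y_j$ for $Y(w_j)$ gives estimates $\hat h_j$ and $\hat J_j$. These are well defined, because the estimate of $\tau$ is at least one.

### B. Actor Step

The actor sets

$$w_{j+1}=w_j-\hat J_j^{-1}\hat h_j,\qquad s_j=2^j\|w_{j+1}-w_j\|^2. \tag{6}$$

If $m=0$, there is no update and $s_j=0$. Two tests follow.

*Stepsize test.* The run is dismissed unless $\hat J_j$ is invertible and

$$s_j\le\Gamma\ln j,\qquad \sum_{i=j_0}^js_i\le\Gamma j. \tag{7}$$

*Reward test.* This test is made only when $j$ is a power of two. Draw a fresh standard Gaussian vector $\xi_j\in\mathbb R^n$ and follow $\mu_{\xi_j}$ for $j$ cycles. The run is dismissed if the reward per transition in these cycles exceeds that in the critic's $2^j$ cycles by more than $j^{-1/4}$.

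We let $\theta_k=\theta^{(j)}$ for all times $k$ in stage $j$, including its reward test. We write $\tilde\theta_k$ for the parameter actually used at time $k$. The two differ only during reward tests.

### C. Relationship With Second-Order Actor-Critic Algorithms

The derivative $\partial f/\partial w_i$ is the bracket of $f$ with the other coordinate functions. Hence $h=\nabla f$ is an admissible system. For this system $J$ is the Hessian, and (6) is the Newton step on which [1] is based. It is adequate at a nondegenerate maximum, and the other systems serve the degenerate cases. In every case the critic stores only a fixed list of derivative estimates during a run, and it never estimates transition probabilities.

## VI. Convergence

Assumption A is in force throughout. For a given run, $\mathcal F_j$ denotes the history at the start of stage $j$.

### A. Critic Convergence

*Lemma VI.1:* Fix a chart, an order $d$ and a compact set $W\subset\mathbb R^m$. Put $\varepsilon_j=\|\hat Y_j-Y(w_j)\|$. There is $c>0$, independent of $j$, such that whenever stage $j$ is reached with $w_j\in W$,

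$$E\big[\exp\big(c\min\{2^j\varepsilon_j^2,\,j\}\big)\,\big|\,\mathcal F_j\big]\le2. \tag{8}$$

*Proof:* See Appendix A. ∎

Call the reward test at stage $j$ *accurate* if both empirical rewards per transition are within $j^{-1/4}/4$ of the corresponding average rewards.

*Lemma VI.2:* Given $\mathcal F_j$, the probability that stage $j$ contains an inaccurate reward test is at most $Cj^{-1/2}$. Moreover, $N$ cycles under any $\mu_\theta$ take more than $2BN$ transitions with probability at most $C/N$.

*Proof:* Over $N$ cycles we have $\sum_iT_i\ge N$, so

$$\Big|\frac{\sum_iR_i}{\sum_iT_i}-\bar\alpha(\theta)\Big|\le\frac1N\Big|\sum_i\big(R_i-\bar\alpha(\theta)T_i\big)\Big|.$$

The summands are independent, centered by (1), and bounded in absolute value by $T_i$. Both claims follow from Chebyshev's inequality, using $N\ge j$ for the first. ∎

### B. Actor Convergence

We first show that any run that lasts forever has the desired rates, whether or not its system is the one provided by Theorem IV.1.

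*Lemma VI.3:* W.p.1, if a run is never dismissed, then its iterates converge to a point $w_\infty$ with $f(w_\infty)=\alpha^*$, and

$$2^j\|w_j-w_\infty\|^2=O(\ln j),\qquad \sum_{i=j_0}^j2^i\|w_i-w_\infty\|^2=O(j). \tag{9}$$

*Proof:* There are countably many runs, so we may fix the index of the run. By (7), the step lengths $2^{-j/2}\sqrt{s_j}$ are summable, so $w_\infty$ exists. The Cauchy–Schwarz inequality gives

$$2^j\|w_j-w_\infty\|^2\le\Big(\sum_{l\ge0}2^{-l/2}\sqrt{s_{j+l}}\Big)^2\le4\sum_{l\ge0}2^{-l/2}s_{j+l}.$$

The first bound in (7) now gives the first bound in (9). By the second bound in (7), the sum in (9) is at most $4\Gamma\sum_l2^{-l/2}(j+l)=O(j)$.

The numbers $j^{-1/2}$ are summable over powers of two. By Lemma VI.2 and the Borel–Cantelli lemma, all but finitely many reward tests are accurate. Since the run passes them,

$$\bar\alpha(\xi_j)\le\bar\alpha(\theta^{(j)})+\tfrac32j^{-1/4}$$

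for all large powers of two. The right side tends to $f(w_\infty)$ by (5).

For each $\eta>0$, the set $\{\theta:\bar\alpha(\theta)>\alpha^*-\eta\}$ is open and nonempty, so the independent Gaussian vectors $\xi_j$ enter it infinitely often. Hence $f(w_\infty)\ge\alpha^*$. The reverse inequality always holds. ∎

*Lemma VI.4:* Under Assumption B, w.p.1 some run is never dismissed.

*Proof:* Fix $\eta>0$. We exhibit a configuration whose run is dismissed with probability at most $\eta$, conditionally on any history before its start. This suffices. Indeed, if all runs are dismissed, then that configuration is tried and its first run is dismissed, an event of probability at most $\eta$.

Take a chart that contains an optimal policy. If $m=0$, only a reward test can dismiss the run, and the last step below applies directly. Otherwise take $h$ and $w^\circ$ from Theorem IV.1, so that $f(w^\circ)=\alpha^*$.

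*Local contraction.* The update (6) is a smooth function of $(w_j,\hat Y_j)$ near $(w^\circ,Y(w^\circ))$. With $\hat Y_j=Y(w_j)$ it is the exact Newton map, which fixes $w^\circ$ and has zero derivative there. Hence there are $\rho,C_0>0$ with the following property. If $\|w_j-w^\circ\|\le\rho$ and $\varepsilon_j\le\rho$, then $\hat J_j$ is invertible and

$$\|w_{j+1}-w^\circ\|\le\tfrac14\|w_j-w^\circ\|+C_0\varepsilon_j.$$

In terms of $r_j=2^j\|w_j-w^\circ\|^2$, this implies

$$r_{j+1}\le\tfrac14r_j+4C_0^2\,2^j\varepsilon_j^2. \tag{10}$$

*Choice of configuration.* Let $c$ be given by Lemma VI.1 for the closed ball $W$ of radius $\rho$ around $w^\circ$. Put

$$C_1=2/c,\qquad C_2=\max\{1,6C_0^2C_1\},\qquad \Gamma=\lceil6C_2\rceil.$$

These constants do not depend on $j_0$. We take $j_0$ large, and a rational starting point with $r_{j_0}\le1$.

*A likely event.* Let $z_j=\min\{2^j\varepsilon_j^2,j\}$ if stage $j$ is reached with $w_j\in W$, and let $z_j=0$ otherwise. By (8), iterated conditioning and Markov's inequality,

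$$P(z_j>C_1\ln j)\le2j^{-2},\qquad P\Big(\sum_{i=j_0}^jz_i>C_1j\Big)\le2^je^{-2j}.$$

Together with Lemma VI.2, this shows that for large $j_0$, with probability at least $1-\eta$, every reward test of the run is accurate and

$$z_j\le C_1\ln j,\qquad\sum_{i=j_0}^jz_i\le C_1j\qquad\text{for all }j\ge j_0. \tag{11}$$

We also take $j_0$ so large that $C_1\ln j<j$ and $\max\{C_1,C_2\}2^{-j}\ln j\le\rho^2$ for all $j\ge j_0$. On this event, we show by induction that each stage $j$ is reached with $r_j\le C_2\ln j$.

*The stepsize test.* Suppose this holds up to stage $j$. Then $w_j\in W$. Since $z_j<j$, we have $z_j=2^j\varepsilon_j^2$, and so $\varepsilon_j\le\rho$. Thus (10) applies and gives

$$r_{j+1}\le\big(\tfrac14+\tfrac23\big)C_2\ln j\le C_2\ln j.$$

Summing (10) over the stages so far and using (11), we get

$$\sum_{i=j_0}^{j+1}r_i\le\tfrac43\big(1+4C_0^2C_1j\big)\le2C_2j.$$

Since $s_i\le2r_i+r_{i+1}$, both inequalities in (7) hold.

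*The reward test.* By (5) and the Lipschitz continuity of $f$ on $W$,

$$\alpha^*-\bar\alpha(\theta^{(j)})\le C2^{-j/2}\sqrt{\ln j}<\tfrac12j^{-1/4}$$

when $j_0$ is large. Since $\bar\alpha(\xi_j)\le\alpha^*$, an accurate test cannot dismiss the run. This completes the induction. ∎

*Theorem VI.5 (Actor Convergence):* Let Assumptions A and B hold. W.p.1 there is an optimal policy $\mu_\infty\in\mathcal M$ such that, as $k\to\infty$,

$$\|\mu_{\theta_k}-\mu_\infty\|=O\Big(\sqrt{\frac{\ln\ln k}{k}}\Big),\qquad \alpha^*-\bar\alpha(\theta_k)=O\Big(\frac{\ln\ln k}{k}\Big), \tag{12}$$

$$\sum_{t<k}\big(\alpha^*-\bar\alpha(\tilde\theta_t)\big)=O(\ln k). \tag{13}$$

Moreover, $\tilde\theta_t=\theta_t$ for all but $O(\ln k)$ times $t<k$. The implied constants are random and finite. In particular, these conclusions hold for every Boltzmann class and every finite MDP that satisfies Assumption A.

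*Proof:* By Lemma VI.4 there is a final run, and it starts at a finite time. Let $w_\infty$ be its limit from Lemma VI.3, and put $\mu_\infty=\nu_{w_\infty}$.

The point $w_\infty$ maximizes $f$ over $\mathbb R^m$, so $\nabla f(w_\infty)=0$. Taylor's theorem, (5) and Lemma II.1 give

$$\|\mu_{\theta^{(j)}}-\mu_\infty\|\le C\|w_j-w_\infty\|+4^{-j},$$

$$\alpha^*-\bar\alpha(\theta^{(j)})\le C\big(\|w_j-w_\infty\|^2+4^{-j}\big). \tag{14}$$

By Lemma VI.2 and the Borel–Cantelli lemma, for all large $j$ the critic's cycles take between $2^j$ and $2B\,2^j$ transitions, and a reward test takes at most $2Bj$. A large time $k$ in stage $j$ therefore satisfies $2^{j-1}\le k\le C2^j$. The first bound in (9) now gives (12).

Reward tests occur only at powers of two, so up to stage $j$ they take $O(j)=O(\ln k)$ transitions in total. Each of these transitions contributes at most one to (13). By (14) and the second bound in (9), the other transitions contribute $O(j)$. ∎

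*Corollary VI.6:* Suppose in addition that $\nabla\ln\mu_\theta$ and $\nabla^2\ln\mu_\theta$ are bounded and continuous for the enabled actions, as in [1]. Then, w.p.1,

$$\|\nabla\bar\alpha(\theta_k)\|=O\big(\sqrt{\ln\ln k/k}\big).$$

*Proof:* The first two derivatives of $\mu_\theta$ are bounded. By Lemma II.1 and the compactness of $\mathcal M$, the Hessian of $\bar\alpha(\theta)$ is bounded in norm by some $L>0$. Hence

$$\alpha^*\ge\bar\alpha\big(\theta+\nabla\bar\alpha(\theta)/L\big)\ge\bar\alpha(\theta)+\|\nabla\bar\alpha(\theta)\|^2/(2L). \tag{15}$$

Now apply (12). ∎

*Remark:* The conclusion of [1, Thm. VI.10] does not need Assumption B. Include the zero-dimensional charts $\mu_q$, $q\in\mathbb Q^n$, in the family. Either some run lasts forever and Lemma VI.3 applies, or each of these charts is tried with arbitrarily large $j_0$. In both cases $\limsup_k\bar\alpha(\theta_k)=\alpha^*$. Under the smoothness condition of Corollary VI.6, (15) then gives $\liminf_k\|\nabla\bar\alpha(\theta_k)\|=0$.

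## VII. Case Study

We study two families of MDPs, each with a single unknown number $\pi$. A *learning method* is any rule, possibly randomized, that selects actions and parameters $\theta_k$ from the history up to time $k$. It may know everything except $\pi$.

### A. A Boltzmann Problem

The state is $(v,\omega)\in\{0,1\}^2$, starting from $x^*=(0,0)$, and the action is $u\in\{0,1\}$. The next state is $(u\zeta,\omega^+)$, where $\zeta$ is a fair coin and $\omega^+$ is an independent coin with bias $\pi\in[1/4,3/4]$. The reward is $(1+u\omega-uv)/2$.

The policy is Boltzmann with $\phi(x,u)=u$, so it plays $u=1$ with probability $q=e^\theta/(1+e^\theta)$. Each transition leads to $x^*$ with probability at least $1/8$, so Assumption A holds. In steady state $E[v]=q/2$, and therefore

$$\bar\alpha(\theta)=\tfrac12\big(1+q\pi-q^2/2\big),\qquad\alpha^*-\bar\alpha(\theta)=\tfrac14(q-\pi)^2. \tag{16}$$

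*Theorem VII.1:* For every learning method and almost every $\pi\in[1/4,3/4]$, w.p.1,

$$\limsup_{k\to\infty}\frac{k\,(\alpha^*-\bar\alpha(\theta_k))}{\ln\ln k}>0,\qquad \liminf_{k\to\infty}\frac1{\ln k}\sum_{t<k}\big(\alpha^*-\bar\alpha(\theta_t)\big)>0.$$

*Proof:* See Appendix B. ∎

Thus the orders in (12) and (13) are optimal, even among model-based methods. Through (16), these are bounds for estimating the bias of a coin. They are of the classical types found in [22] and [23], respectively.

### B. A Smooth Non-Analytic Problem

The next result shows that analyticity cannot be replaced by smoothness in case 3 of Proposition II.2.

*Theorem VII.2:* Let $\delta_k>0$ satisfy $\delta_k=o(k^{-1/2})$. There exist a family of two-state MDPs satisfying Assumption A and a positive, periodic, infinitely differentiable class $\mu_\theta$, $\theta\in\mathbb R$, with the following property. For every learning method, on some MDP of the family,

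$$\limsup_{k\to\infty}\big(\alpha^*-\bar\alpha(\theta_k)\big)/\delta_k=\infty$$

with probability at least $1/2$.

*Proof:* Choose integers $k_j$ that increase so fast that $\delta_{k_j}\sqrt{k_j}\le4^{-j}$, and that the numbers $d_j=1/(j\sqrt{k_j})$ satisfy $d_1\le1/8$ and $d_{j+1}\le4^{-j-1}d_j$.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S(1/2)=1/2$, and $S=1$ on $[1,\infty)$. The middle-thirds Cantor set has $2^{j-1}$ gaps $(l,l+3^{-j})$ of generation $j$. Let $\beta(\sigma)$ be the sum of $d_jS(3^j(\sigma-l))$ over all gaps. All differentiated series converge uniformly, so $\beta$ is smooth. It is nondecreasing, with values in $[0,1/4]$. Put $\Phi(\sigma)=\int_0^\sigma\beta$.

The states $\omega_k\in\{0,1\}$ are independent coins with bias $\pi\in[1/2,3/4]$. Actions $0,1,2$ earn $1/2$, $\omega$ and $0$, respectively. With $\sigma=\sin^2\theta$, let

$$\mu_\theta(1)=\tfrac14(1+\sigma),\qquad\mu_\theta(2)=\tfrac14\big(1+2\Phi(\sigma)\big),$$

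so that $\mu_\theta(0)\ge1/8$. Up to a term that does not depend on $\theta$, we have $\bar\alpha(\theta)=((\pi-1/2)\sigma-\Phi(\sigma))/4$.

Draw independent fair bits $b_j$. Put $\sigma^*=\sum_j2b_j3^{-j}$ and $\pi=1/2+\beta(\sigma^*)$. Then

$$\alpha^*-\bar\alpha(\theta)=\frac14\int_\sigma^{\sigma^*}\big(\beta(\sigma^*)-\beta(t)\big)\,dt. \tag{17}$$

The bits $b_1,\dots,b_{j-1}$ determine a gap of generation $j$, and $b_j$ determines on which side of it $\sigma^*$ lies. Let $A_j$ be the event that $\sin^2\theta_{k_j}$ is at the midpoint of this gap or on the other side of the midpoint from $\sigma^*$. On $A_j$, (17) at time $k_j$ is at least

$$c\,3^{-j}d_j\ge c\,(4/3)^j\delta_{k_j}/j.$$

Flipping $b_j$ changes $\pi$ by at most $\sum_{i\ge j}2^{i-j}d_i\le2d_j$. By Pinsker's inequality, it changes the law of the first $k_j$ coins by at most $Cd_j\sqrt{k_j}=C/j$ in total variation. Conditioning on the other bits gives $P(A_j)\ge1/2-C/j$.

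By Fatou's lemma, infinitely many $A_j$ occur with probability at least $1/2$. This probability is an average over the bits, so the same bound holds for some fixed $\pi$. ∎

## VIII. Conclusions and Future Work

For Boltzmann and other definable policy classes, a singular Hessian or an optimum at infinity does not slow the best achievable almost sure rate. A Newton actor with a critic of sufficiently high order attains gap $O(\ln\ln k/k)$ and cumulative gap $O(\ln k)$ on every instance, and both orders are optimal.

The cost is a search over configurations whose duration we have not bounded. It would be useful to select the deflated system from numerical ranks of the estimated Jacobians, and to bound the required order of the critic in terms of the features.

## Appendix A: Proof of Lemma VI.1

Condition on $\mathcal F_j$ and put $N=2^j$. By (5), a cycle under $\mu_{\theta^{(j)}}$ can be coupled with a cycle under $\nu_{w_j}$ so that they differ with probability at most $B4^{-j}$. Outside an event of probability at most $B/N$, we may therefore treat all $N$ cycles as independent cycles under $\nu_{w_j}$.

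By Lemma III.1, each coordinate of $\hat Y_j-Y(w_j)$ is then an average of $N$ independent copies of a centered variable $X$. We have $E[X^4]\le K$, with $K$ uniform over $W$. Put $\tilde X=X1\{|X|\le N^{1/3}\}$. Truncation changes some copy with probability at most $KN^{-1/3}$, and $|E\tilde X|\le K/N$. Bernstein's inequality gives

$$P\Big(\Big|\frac1N\sum_i(\tilde X_i-E\tilde X)\Big|>y\Big)\le2\exp\Big(-\frac{Ny^2}{2\sqrt K+\frac43N^{1/3}y}\Big).$$

Let $D$ be the number of coordinates, and take $y=\frac12\sqrt{t/(DN)}$ with $4DK^2\le t\le j$. Then $K/N\le y$, and $N^{1/3}y\le\sqrt j\,2^{-j/6}$ is bounded. A union bound gives

$$P(N\varepsilon_j^2>t)\le2De^{-t/C}+(DK+B)2^{-j/3}\le Ce^{-t/C},$$

where the last step uses $t\le j$.

After enlarging $C$, the variable $z=\min\{N\varepsilon_j^2,j\}$ satisfies $P(z>t)\le Ce^{-t/C}$ for all $t\ge0$. Hence $E[e^{cz}]\le1+cC/(C^{-1}-c)\le2$ for small $c$. ∎

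## Appendix B: Proof of Theorem VII.1

Give $\pi$ the uniform prior on $[0,1]$. By Fubini's theorem, it suffices to prove both claims almost surely on the event $\pi\in[1/4,3/4]$.

Let $\mathcal G_k$ be generated by $\omega_1,\dots,\omega_k$, all the coins $\zeta$, and the method's randomization. Then $q_k=e^{\theta_k}/(1+e^{\theta_k})$ is $\mathcal G_k$-measurable. Let $\bar\omega_k$ be the sample mean, $L_k(y)$ the likelihood of the bias $y$, and $M_k=\int_0^1L_k(y)\,dy$.

The posterior density is $L_k(y)/M_k$. We use Stirling's formula and the bound $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws. For $\bar\omega_k\in[1/5,4/5]$ and $y\in[1/8,7/8]$, they give

$$\frac{L_k(y)}{M_k}\ge c\sqrt k\,\exp\big(-10k(\bar\omega_k-y)^2\big). \tag{18}$$

The condition on $\bar\omega_k$ holds for all large $k$ on the event considered.

*First claim.* For $j\ge2$, put $k_j=2^{j^2}$ and $t_j=\sqrt{\ln j/(90k_j)}$. One of the two intervals $\bar\omega_{k_j}\pm[2t_j,3t_j]$ is at distance at least $2t_j$ from $q_{k_j}$. By (18), for large $j$,

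$$P\big(|q_{k_j}-\pi|\ge2t_j\,\big|\,\mathcal G_{k_j}\big)\ge c\,t_j\sqrt{k_j}\,e^{-90k_jt_j^2}\ge c/j.$$

Define the events

$$F_j=\{|\bar\omega_{k_{j+1}}-\pi|>t_j/2\},\qquad A_j=\{|\bar\omega_{k_{j+1}}-q_{k_j}|\ge3t_j/2\}.$$

Chebyshev's inequality gives $P(F_j)\le1/(k_{j+1}t_j^2)$, which is summable. So, almost surely, only finitely many $F_j$ occur and $\sum_jP(F_j|\mathcal G_{k_j})<\infty$.

We have $A_j\in\mathcal G_{k_{j+1}}$, and $P(A_j|\mathcal G_{k_j})\ge c/j-P(F_j|\mathcal G_{k_j})$ for large $j$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_j$ occur. Hence $|q_{k_j}-\pi|\ge t_j$ infinitely often. Since $\ln\ln k_j\sim2\ln j$, the claim follows from (16).

*Second claim.* Let $\tilde q_t$ be the projection of $q_t$ onto $[1/4,3/4]$, and put

$$Q_k=\prod_{t<k}\tilde q_t^{\,\omega_{t+1}}(1-\tilde q_t)^{1-\omega_{t+1}},\qquad V_k=\sum_{t<k}(\tilde q_t-\pi)^2.$$

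Under the joint law, $Q_k/M_k$ is a nonnegative $\mathcal G_k$-martingale, so it is almost surely bounded. The law of the iterated logarithm gives $k(\bar\omega_k-\pi)^2=O(\ln\ln k)$. Together with (18), these facts give

$$\ln\big(L_k(\pi)/Q_k\big)\ge\big(\tfrac12-o(1)\big)\ln k.$$

Given $\pi$, the left side is a sum of increments with conditional means $\mathrm{KL}(\pi\|\tilde q_t)\le6(\tilde q_t-\pi)^2$ and absolute values at most $4|\tilde q_t-\pi|$. By the strong law for square-integrable martingales, the sum is at most $7V_k+O(1)$. Thus $\liminf_kV_k/\ln k\ge1/14$. Since $|\tilde q_t-\pi|\le|q_t-\pi|$, the claim follows from (16). ∎

## References

[1] J. Wang and I. Ch. Paschalidis, "An actor-critic algorithm with second-order actor and critic," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] V. R. Konda and J. N. Tsitsiklis, "On actor-critic algorithms," *SIAM J. Control Optim.*, vol. 42, 2003.

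[3] P. Marbach and J. N. Tsitsiklis, "Simulation-based optimization of Markov reward processes," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[4] Y. Wang, Y. Wang, Y. Zhou, and S. Zou, "Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation," in *Proc. ICML*, 2024.

[5] S. Khorasani, S. Salehkaleybar, N. Kiyavash, N. He, and M. Grossglauser, "Efficiently escaping saddle points for policy optimization," in *Proc. UAI*, 2025.

[6] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165, 2026.

[7] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] S. Ganesh, W. U. Mondal, and V. Aggarwal, "Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs," in *Proc. AISTATS*, 2025.

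[9] S. Weissmann, S. Klein, W. Azizian, and L. Döring, "Almost sure convergence rates of stochastic gradient methods under gradient domination," arXiv:2405.13592, 2024.

[10] S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash, and P. Thiran, "Optimal local convergence rates of stochastic first-order methods under local α-PL," arXiv:2408.01839, 2024.

[11] M. Pelletier, "On the almost sure asymptotic behaviour of stochastic algorithms," *Stochastic Process. Appl.*, vol. 78, 1998.

[12] J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans, "Stochastic gradient succeeds for bandits," in *Proc. ICML*, 2023.

[13] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for Markov decision processes," *Math. Oper. Res.*, vol. 22, 1997.

[14] M. I. Reiman and A. Weiss, "Sensitivity analysis for simulations via likelihood ratios," *Oper. Res.*, vol. 37, 1989.

[15] A. Leykin, J. Verschelde, and A. Zhao, "Newton's method with deflation for isolated singularities of polynomial systems," *Theoret. Comput. Sci.*, vol. 359, 2006.

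[16] J. D. Hauenstein and C. W. Wampler, "Isosingular sets and deflation," *Found. Comput. Math.*, vol. 13, 2013.

[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[18] E. M. Gold, "Language identification in the limit," *Inform. Control*, vol. 10, 1967.

[19] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, 1973.

[20] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[21] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[22] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

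[23] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.
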